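# A Nearly Optimal Ranking Protocol for Decentralized Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract—** In Frank-Wolfe charging protocols, an aggregator broadcasts rankings of $T$ time slots and observes only the sum of the vehicles' greedy responses. Every vehicle averages its own responses with common weights. This paper determines, up to logarithmic factors, how many rankings such a protocol needs when the time grid is fine. It is assumed that each vehicle has one connection interval and a constant rate limit, that messages are exact and never lost, and that a bound $\Delta$ on the charging capacity connected in any slot is known. A randomized protocol is given that brings the load of every slot within $\epsilon\Delta$ of the valley-filling optimum, and the quadratic cost within $\epsilon^2T\Delta^2$ of its minimum. Its expected number of rankings is $\epsilon^{-1}$ times a polynomial in $\log T$ and $\log(1/\epsilon)$, for any fleet size and base load. When $T\ge1/\epsilon$, every protocol of this kind needs $\Omega(1/\epsilon)$ rankings in the worst case. The Frank-Wolfe method, with line search or with step size $2/(k+2)$, needs $\Omega(1/\epsilon^2)$ in the worst case.

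## I. Introduction

Shifting the demand of electric vehicles (EVs) into the valleys of the base load requires coordination among many small controllers. The protocol of Gan, Topcu, and Low [1] achieves it by broadcasting prices and having each vehicle compute a projection. Zhang, Kekatos, and Giannakis [2], [3] showed that much less is needed. Under their Frank-Wolfe protocol, the aggregator announces only an ordering of the time slots and a step size. Each vehicle fills its battery greedily in that order, and only the sum of the responses travels back. The drawback is an $\mathcal O(1/k)$ guarantee on the cost after $k$ rounds, which [2] sought to improve through line search. This leaves open how fast such an exchange can be for large fleets on fine time grids.

Over general polytopes, the $1/k$ rate of linear minimization methods cannot be improved in high dimension [4], [5]. Faster rates are known for away steps [6], for open-loop steps [7], and under error bounds [8], with constants that depend on the dimension or on the facial geometry. Valley filling is a minimum-norm problem over a submodular base polytope [9], [10]. For that class, the guarantees for Wolfe's method [11] and for iterated greedy methods [12], [13] scale as $\epsilon^{-2}$ in the accuracy $\epsilon$ of the load. The bound of [14] for approximate submodular minimization has the same exponent. Cutting planes need a number of oracle calls that grows with the dimension [15]. Smoothing attains $\epsilon^{-1}$ for sums of concave cardinality functions, but it requires access to the individual terms [16], which here are the private charging requests.

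Two results are established for the fleet model of [2], with synchronous and lossless communication. First, a randomized ranking protocol reaches accuracy $\epsilon\Delta$ in every slot after
$$\mathcal O\big(\epsilon^{-1}q^{3/2}\log^3(q/\epsilon)\big),\qquad q:=\log_2(2T),$$
rounds in expectation (Theorem 1). Up to logarithms, the cost gap after $k$ rounds is therefore $T\Delta^2/k^2$. The vehicles perform the same operations as in [2], and the aggregator's computation is polynomial in $T$ and $1/\epsilon$. Second, the exponent of $\epsilon$ is optimal for $T\ge1/\epsilon$ (Theorem 2), while both synchronous step size rules of [2] are quadratically slower in the worst case (Proposition 3). We know of no earlier guarantee for this information pattern that improves on $\epsilon^{-2}$ with only logarithmic dependence on $T$.

The aggregator learns to predict the fleet's responses and uses the predictions to find one good price vector. It then turns that vector into $\tilde{\mathcal O}(1/\epsilon)$ rankings. Several ingredients are known: exponentiated gradient regression [17], optimistic updates [18], recursive regularization [19], rounding with a common threshold [20], and the theory of order-preserving maps [21], [22]. The new elements are their combination and two devices that give control in every slot. One is an iteration that remembers its running extremes (Proposition 1). The other is the use of threshold rounding as a quadrature rule whose error does not depend on $T$ (Lemma 4).

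Section II develops the iteration in abstract form. Section III describes the charging problem, and Section IV presents the protocol. Lower bounds follow in Section V and conclusions in Section VI.

*Notation.* Entry $t$ of a vector $y$ is $y(t)$, and entry $t$ of a map $X$ is $X_t$. Inequalities, floors, maxima, and minima of vectors are entrywise. The all-ones vector is $\mathbf 1$, and $\tilde{\mathcal O}$ hides logarithmic factors. Throughout, $T\ge2$.

## II. An Iteration for Demand Maps

Consider maps $X:\mathbb R^T\to[0,1]^T$ from prices to loads, and the following properties.

- **(D1)** $X_t(y)\le X_t(z)$ whenever $y\le z$ and $y(t)=z(t)$.
- **(D2)** $X(y+a\mathbf 1)=X(y)$ for all $a\in\mathbb R$.
- **(D3)** $\mathbf 1^\top X(y)$ does not depend on $y$.
- **(D4)** $y+X(y)\le z+X(z)$ whenever $y\le z$.

The first two lemmas are versions of facts in [21], [22].

**Lemma 1.** *If $X$ satisfies (D1)–(D3) and $\varphi:\mathbb R\to\mathbb R$ is nondecreasing, then for all $y,y'$*
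$$\sum_t\varphi\big(y(t)-y'(t)\big)\big(X_t(y)-X_t(y')\big)\le0. \tag{1}$$

*Proof.* On a finite set of arguments, $\varphi$ is a constant plus a nonnegative combination of indicators of half-lines $(a,\infty)$. Constants contribute zero by (D3), and by (D2) it suffices to treat $a=0$. Let $\mathcal S:=\{t:y(t)>y'(t)\}$ and $z:=\max\{y,y'\}$. By (D1) and (D3),
$$\sum_{t\in\mathcal S}X_t(y)+\sum_{t\notin\mathcal S}X_t(y')\le\mathbf 1^\top X(z)=\mathbf 1^\top X(y').$$
Hence $\sum_{t\in\mathcal S}(X_t(y)-X_t(y'))\le0$. □

**Lemma 2.** *If $X$ satisfies (D2) and (D4), then $G(y):=y+X(y)$ is nonexpansive in $\|\cdot\|_\infty$. For every $c\in\mathbb R^T$ and $\nu>0$, the equation*
$$X(y)+c=\nu y \tag{2}$$
*has a unique solution $y^\circ$, and every $y$ satisfies*
$$\nu\|y-y^\circ\|_\infty\le\|X(y)+c-\nu y\|_\infty. \tag{3}$$

*Proof.* Applying $G$ to $y\le z+\|y-z\|_\infty\mathbf 1$ and exchanging $y$ and $z$ proves nonexpansiveness. Equation (2) asks for a fixed point of the contraction $(G(\cdot)+c)/(1+\nu)$. Finally, (3) follows by taking norms in
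$$(1+\nu)(y-y^\circ)=G(y)-G(y^\circ)-\big(X(y)+c-\nu y\big).\qquad\square$$

Equation (2) will be solved from random estimates $g_k$ of its residual at points $y_k$. An optimistic method [18] would keep $y_k-y_0$ nearly proportional to $g_1+\dots+g_k$, using a prediction of the last term. Here $y_k$ is replaced in that relation by
$$h_k:=y_k+\max_{0\le i\le k}y_i+\min_{0\le i\le k}y_i. \tag{4}$$
A price then moves at half speed whenever it enters a range that it has not yet visited. As the next proof shows, this absorbs prediction errors slot by slot, regardless of when they occur.

**Proposition 1.** *Let $X$ satisfy (D1)–(D4), let $y^\circ$ solve (2), and let $q\ge2$. Given bounded random vectors $y_0,\dots,y_K$ and $g_1,\dots,g_K$, define*
$$e_k:=\sum_{i=1}^kg_i-\frac{h_k-h_0}{\omega},\qquad\omega:=\frac6{q\nu K}. \tag{5}$$
*Suppose that $\mathbb E[g_k\mid y_k]=X(y_k)+c-\nu y_k$ for all $k\ge1$, and that $\sum_ke_k(t)^2\le b^2$ almost surely for every $t$. Then $\bar y:=\frac1K\sum_{k=1}^Ky_k$ satisfies*
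$$\mathbb E\|\nu(\bar y-y^\circ)\|_q^q\le\frac12\,\mathbb E\|\nu(y_0-y^\circ)\|_q^q+\frac T6\Big(\frac{12b}K\Big)^q. \tag{6}$$

*Proof.* Let $v_k:=y_k-y^\circ$, $\Phi(v):=|v|^q/q$, and $\varphi:=\Phi'$. Fix a slot and suppress its index. We first show that on every sample path
$$q\omega\sum_{k=1}^K\varphi(v_k)g_k\ge-3|v_0|^q-(2q\omega b)^q. \tag{7}$$

Let $V:=\max_{0\le k\le K}|v_k|$, and assume $V>0$, since (7) is trivial otherwise. On $[-V,V]$ we have $0\le\varphi'\le\Lambda:=qV^{q-2}$. With $\beta_k:=\varphi(v_k)-\varphi(v_{k-1})$, this gives
$$\varphi(v_k)(v_k-v_{k-1})-\Phi(v_k)+\Phi(v_{k-1})=\int_{v_{k-1}}^{v_k}\big(\varphi(v_k)-\varphi(z)\big)\,dz\ge\frac{\beta_k^2}{2\Lambda}.$$
Let $v_k^+:=\max_{i\le k}v_i$. This quantity changes at step $k$ only if $v_k^+=v_k$, so convexity yields
$$\varphi(v_k)(v_k^+-v_{k-1}^+)\ge\Phi(v_k^+)-\Phi(v_{k-1}^+).$$
The same holds for the running minimum. At $k=K$, one of the two extremes has magnitude $V$. Summing the three inequalities over $k$ therefore gives
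$$\sum_{k=1}^K\varphi(v_k)(h_k-h_{k-1})\ge\frac{V^q-3|v_0|^q}q+\sum_{k=1}^K\frac{\beta_k^2}{2\Lambda}. \tag{8}$$

Since $e_0=0$, summation by parts and Young's inequality give
$$\begin{aligned}\sum_{k=1}^K\varphi(v_k)(e_k-e_{k-1})&=\varphi(v_K)e_K-\sum_{k=1}^K\beta_ke_{k-1}\\&\ge-bV^{q-1}-\sum_{k=1}^K\frac{\beta_k^2}{2\Lambda\omega}-\frac{\Lambda\omega b^2}2.\end{aligned} \tag{9}$$
By (5), $g_k=(h_k-h_{k-1})/\omega+e_k-e_{k-1}$. With $a:=q\omega b$, inequalities (8) and (9) combine to
$$q\omega\sum_{k=1}^K\varphi(v_k)g_k\ge\Big(V^q-aV^{q-1}-\frac{a^2}2V^{q-2}\Big)-3|v_0|^q.$$
The term in parentheses is nonnegative if $V\ge2a$, and it is at least $-(2a)^q$ otherwise. This proves (7).

Now sum (7) over the slots and take expectations. Because $\mathbb E[g_k\mid y_k]=X(y_k)-X(y^\circ)-\nu v_k$, Lemma 1 gives
$$\mathbb E\sum_t\varphi(v_k(t))\,g_k(t)\le-\nu\,\mathbb E\|v_k\|_q^q.$$
Using $q\omega\nu=6/K$, we obtain
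$$\frac6K\sum_{k=1}^K\mathbb E\|v_k\|_q^q\le3\,\mathbb E\|v_0\|_q^q+T\Big(\frac{12b}{\nu K}\Big)^q.$$
Convexity of $\|\cdot\|_q^q$ completes the proof. □

Repeated use of (6) locates $y^\circ$ to within about $b/(\nu K)$. For small $\nu$, this does not make the residual of (2) small. The remedy, as in [19], is to solve a short sequence of equations in which $\nu$ doubles.

**Lemma 3.** *Let $X$ satisfy (D2) and (D4). Let $\mu:=2^{-I}$ for an integer $I\ge0$, and let $d,z_0,\dots,z_I\in\mathbb R^T$. Set*
$$\nu_i:=2^i\mu,\qquad c_0:=d,\qquad c_{i+1}:=c_i+\nu_iz_i.$$
*Let $z_i^\circ$ solve (2) for $(c_i,\nu_i)$, and put $\delta_i:=\nu_i\|z_i-z_i^\circ\|_\infty$. Then*
$$\|X(z_I)+d-\mu z_I\|_\infty\le2\sum_{i<I}\delta_i+3\delta_I. \tag{10}$$

*Proof.* The residual of $z_i^\circ$ in equation $i+1$ is $\nu_i(z_i-z_i^\circ)$. By (3), $\nu_{i+1}\|z_{i+1}^\circ-z_i^\circ\|_\infty\le\delta_i$. Let $r(y):=X(y)+d-\mu y$, so that $r(z_0^\circ)=0$. Substituting $X(z_i^\circ)=\nu_iz_i^\circ-c_i$ gives
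$$r(z_{i+1}^\circ)-r(z_i^\circ)=(\nu_{i+1}-\mu)(z_{i+1}^\circ-z_i^\circ)-\nu_i(z_i-z_i^\circ),$$
whose norm is at most $2\delta_i$. By Lemma 2, $r$ is $3$-Lipschitz. Since $\nu_I=1$, it follows that $\|r(z_I)-r(z_I^\circ)\|_\infty\le3\delta_I$. □

## III. Vehicle Charging from Rankings

The fleet model is that of [2]. Vehicle $n$ is connected during an interval $\mathcal T_n\subseteq\{1,\dots,T\}$, has rate limit $\bar p_n>0$, and needs energy $B_n\in[0,\bar p_n|\mathcal T_n|]$. Its profile $p_n$ must lie in
$$\mathcal P_n:=\{p:\ \mathbf 1^\top p=B_n,\ 0\le p(t)\le\bar p_n\text{ on }\mathcal T_n,\ p(t)=0\text{ elsewhere}\}.$$
The aggregator knows the base load $d\in\mathbb R^T$ and a number
$$\Delta\ge\max_t\sum_{n:\,t\in\mathcal T_n}\bar p_n.$$
It knows nothing else about the fleet. With $x:=\sum_np_n$ and $\mathcal X:=\sum_n\mathcal P_n$, the valley-filling problem is
$$x^*:=\arg\min_{x\in\mathcal X}H(x),\qquad H(x):=\|d+x\|_2^2. \tag{11}$$
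By [2, Prop. 2], $x^*$ also minimizes $\sum_tC(d(t)+x(t))$ for every convex differentiable $C$. In particular, it minimizes the peak load.

Given a ranking of the slots, vehicle $n$ responds by charging as much as possible in the order given. If $\mathcal A$ is the set of slots ranked ahead of $t$, its response in slot $t$ is
$$f_n(\mathcal A\cup\{t\})-f_n(\mathcal A),\qquad f_n(\mathcal A):=\min\{B_n,\ \bar p_n|\mathcal A\cap\mathcal T_n|\}. \tag{12}$$

A *ranking protocol* starts from feasible profiles, which are part of the instance. In each round, the aggregator broadcasts one ranking, observes the sum of the responses, and announces a step size $\gamma\in[0,1]$. Each vehicle replaces $p_n$ by $(1-\gamma)p_n$ plus $\gamma$ times its response. All profiles thus remain feasible. The synchronous Algorithm 1 of [2] is a ranking protocol.

From here through the proof of Theorem 1, units are chosen so that $\Delta=1$. For $y\in\mathbb R^T$, the *ranking of $y$* lists the slots by increasing $y(t)$, with ties broken by index. Let $s(y)\in[0,1]^T$ be the summed response to this ranking. It minimizes $y^\top x$ over $\mathcal X$ [2], [9].

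The map $s$ satisfies (D2) and (D3). It also satisfies (D1), because raising other prices shrinks $\mathcal A$ and (12) is nonincreasing in $\mathcal A$. However, $s$ is discontinuous. To obtain (D4), round all prices with a common offset and average over the offset:
$$X(y):=\int_0^1s(\lfloor y+u\mathbf 1\rfloor)\,du. \tag{13}$$

**Lemma 4.** *Let $s:\mathbb R^T\to[0,1]^T$ be any map satisfying (D1) and (D2). Then $X$ in (13) satisfies (D1), (D2), and (D4), and it satisfies (D3) if $s$ does. Moreover, for every $y$ and every integer $K\ge1$,*
$$\Big\|X(y)-\frac1K\sum_{j=0}^{K-1}s\big(\lfloor y+\tfrac jK\mathbf 1\rfloor\big)\Big\|_\infty\le\frac1K. \tag{14}$$

*Proof.* Properties (D1) and (D3) pass through the integral. The integrand has period one in $u$, which gives (D2).

Raising $y(t)$ by $a\in[0,1]$ changes the integrand only on a set of offsets of measure $a$. Hence $X_t$ falls by at most $a$, and by (D1) no other entry falls. A sequence of such moves gives (D4).

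For (14), fix $t$ and consider the period $u\in[-y(t),1-y(t))$. On it, entry $t$ of $\lfloor y+u\mathbf 1\rfloor$ is constant and the other entries are nondecreasing. By (D1), entry $t$ of the integrand is nondecreasing. Split this period into $K$ equal half-open cells. Modulo one, each cell contains exactly one offset $j/K$. The error is at most $1/K$ times the sum of the oscillations over the cells, and that sum is at most one. □

By (14), $K$ rankings realize the load $X(y)$ to within $1/K$ in every slot, for any fleet. It remains to choose $y$. The next result gives a test that the aggregator can evaluate.

**Proposition 2.** *Let $\epsilon\in(0,1)$ and $0<\mu\le\epsilon^2/(32\ln T)$. Let $x$ be an average of responses $s(\lfloor y+u\mathbf 1\rfloor)$ for one vector $y$ and offsets $u\in[0,1)$. If*
$$\|d+x-\mu y\|_\infty\le\epsilon/4, \tag{15}$$
*then $\|x-x^*\|_\infty\le\epsilon$ and $H(x)-H(x^*)\le\epsilon^2T$.*

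*Proof.* Put $\ell^*:=d+x^*$, $r:=d+x-\mu y$, and $v:=\mu y-\ell^*$, so that $x-x^*=v+r$.

By optimality, $x^*$ minimizes $(\ell^*)^\top x$ over $\mathcal X$. It is therefore a convex combination of vertices that do so too. Let $x'$ be such a vertex, and choose $a\in\mathbb R^T$ so that $x'$ is the unique minimizer of $a^\top x$. Then $x'=s(\ell^*+\tau a)$ for all $\tau>0$. Apply Lemma 1 to $s$, let $\tau\to0$, and average over the vertices. For every $z$ and every continuous nondecreasing $\varphi$, this gives
$$\sum_t\varphi\big(z(t)-\ell^*(t)\big)\big(s_t(z)-x^*(t)\big)\le0. \tag{16}$$

Take $z=\mu\lfloor y+u\mathbf 1\rfloor$, which has the same ranking as $\lfloor y+u\mathbf 1\rfloor$. Take $\varphi(\xi)=\exp(\lambda\xi)$ with $\lambda:=4(\ln T)/\epsilon$, so that $\lambda\mu\le\epsilon/8$. Since $\|z-\ell^*-v\|_\infty\le\mu$,
$$\big|\varphi(z(t)-\ell^*(t))-\varphi(v(t))\big|\le2\lambda\mu\,\varphi(v(t))\le\frac\epsilon4\varphi(v(t)).$$
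Use $|s_t(z)-x^*(t)|\le1$ in (16) and average over the offsets to get
$$\sum_t\varphi(v(t))\big(v(t)+r(t)\big)\le\frac\epsilon4\sum_t\varphi(v(t)).$$
By (15), the mean of $v$ under weights proportional to $\exp(\lambda v(t))$ is at most $\epsilon/2$. These weights have entropy at most $\ln T$, so that mean is at least $\max_tv(t)-(\ln T)/\lambda$. Thus $\max_tv(t)\le3\epsilon/4$. The choice $\varphi(\xi)=-\exp(-\lambda\xi)$ gives $\min_tv(t)\ge-3\epsilon/4$ in the same way. Hence $\|x-x^*\|_\infty\le\epsilon$.

For the cost, each averaged response $s$ satisfies $\lfloor y+u\mathbf 1\rfloor^\top(s-x^*)\le0$. Therefore $y^\top(x-x^*)\le T$, and
$$\begin{aligned}H(x)-H(x^*)&=2(\mu y+r)^\top(x-x^*)-\|x-x^*\|_2^2\\&\le2\mu T+\|r\|_2^2\le\epsilon^2T.\qquad\square\end{aligned}$$

## IV. A Nearly Optimal Charging Scheduler

One ranking with a random offset gives an unbiased estimate of $X(y)$, but its variance can be of order one in every slot. Averaging out such noise takes $\epsilon^{-2}$ rounds. The aggregator avoids this cost by learning to predict the responses.

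### A. Learning the Responses

A *type* is a vehicle with unit rate limit, a connection interval, and an integer energy demand. Counting zero demand as a single null type, there are $M\le T^3$ types. Let $\sigma^m(y)\in[0,1]^T$ be the response of type $m$ to the ranking of $y$.

Write $B_n/\bar p_n=j+\alpha$ with $j$ an integer and $\alpha\in[0,1)$. For every integer $i$,
$$\min\{j+\alpha,i\}=(1-\alpha)\min\{j,i\}+\alpha\min\{j+1,i\}.$$
By (12), the response of vehicle $n$ is thus $\bar p_n$ times a convex combination of at most two type responses. The rate limits of the vehicles connected in slot $t$ sum to at most one. Assigning the remainder to the null type gives a probability vector $w_t^*$ such that
$$s_t(y)=\sum_mw_t^*(m)\,\sigma_t^m(y)\quad\text{for all }y. \tag{17}$$

For each slot, the aggregator keeps a probability vector $w_t$, initially uniform, and predicts $\hat s_t(y):=\sum_mw_t(m)\sigma_t^m(y)$. After observing $s(z)$, it applies the exponentiated gradient update
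$$w_t(m)\ \leftarrow\ \frac{w_t(m)\exp\big(4[s_t(z)-\hat s_t(z)]\sigma_t^m(z)\big)}{\sum_{m'}w_t(m')\exp\big(4[s_t(z)-\hat s_t(z)]\sigma_t^{m'}(z)\big)}. \tag{18}$$
The following bound is due to Kivinen and Warmuth [17].

**Lemma 5.** *For every slot $t$ and every sequence of queries $z$, the squared prediction errors $(s_t(z)-\hat s_t(z))^2$ sum to at most $\frac12\ln M$.*

*Proof.* Let $\xi:=s_t(z)-\hat s_t(z)$. By Hoeffding's lemma, the logarithm of the denominator in (18) is at most $4\xi\hat s_t(z)+2\xi^2$. By (17), the update lowers the relative entropy $\mathrm{KL}(w_t^*\,\|\,w_t)$ by at least
$$4\xi s_t(z)-4\xi\hat s_t(z)-2\xi^2=2\xi^2.$$
This relative entropy is nonnegative and initially at most $\ln M$. □

Let $\hat X$ be obtained from $\hat s$ through (13). The aggregator can evaluate $\hat X$ exactly without communication, because the integrand is constant on each of at most $T+1$ intervals. The map $\hat s$ satisfies (D1) and (D2), so Lemmas 4 and 2 apply to $\hat X$. The predictors of different slots need not describe a common fleet, and (D3) is never used for them.

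### B. The Charging Protocol

Given $\epsilon\in(0,1)$, set
$$\begin{gathered}q:=\log_2(2T),\qquad b:=1+\sqrt{\tfrac12\ln M},\qquad I:=\Big\lceil\log_2\frac{32\ln T}{\epsilon^2}\Big\rceil,\\ \mu:=2^{-I},\qquad K:=\lceil504\,Ib/\epsilon\rceil,\qquad R:=\lceil q\log_2K\rceil.\end{gathered} \tag{19}$$
The protocol has one stage for each equation of Lemma 3. A stage consists of $R$ blocks of $K$ rounds, and each block is an instance of Proposition 1 with $\omega=6/(q\nu K)$.

In round $k$ of a block, let $h_k[y]$ denote (4) evaluated with $y_k=y$. Using its current predictor, the aggregator chooses $y_k$ such that
$$\begin{gathered}\|D_k(y_k)\|_\infty\le K^{-1/2},\\ D_k(y):=\sum_{i=1}^{k-1}g_i+\hat X(y)+c-\nu y-\frac{h_k[y]-h_0}\omega.\end{gathered} \tag{20}$$
It then draws a fresh offset $u$ uniformly from $[0,1)$ and broadcasts the ranking of $z=\lfloor y_k+u\mathbf 1\rfloor$. Before updating the predictor, it forms
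$$g_k:=\hat X(y_k)+c-\nu y_k+s(z)-\hat s(z). \tag{21}$$

**Algorithm 1** Charging control with learned responses

*Input:* base load $d$ and accuracy $\epsilon$, with parameters (19).

1. Set $c\leftarrow d$ and $\nu\leftarrow\mu$.
2. For stages $i=0,\dots,I$:
   - Set $y_0\leftarrow c/\nu$.
   - Run $R$ blocks. In round $k=1,\dots,K$ of a block, choose $y_k$ by (20), broadcast the ranking of $\lfloor y_k+u\mathbf 1\rfloor$ with $\gamma=0$, form $g_k$ by (21), and apply (18). End each block with $y_0\leftarrow\frac1K\sum_{k=1}^Ky_k$.
   - Set $z_i\leftarrow y_0$, then $c\leftarrow c+\nu z_i$, then $\nu\leftarrow2\nu$.
3. For $j=0,\dots,K-1$, broadcast the ranking of $\lfloor z_I+\frac jK\mathbf 1\rfloor$ with $\gamma=1/(j+1)$.
4. Let $x$ be the average of the summed responses in Step 3. Stop if (15) holds with $y=z_I$. Otherwise return to Step 1.

After Step 3, each vehicle holds the average of its last $K$ responses, so $x$ is the actual charging load.

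**Theorem 1.** *Consider any fleet as in Section III, any base load, and any $\epsilon\in(0,1)$. Algorithm 1 is a ranking protocol that stops almost surely. When it stops, the load satisfies, in the original units,*
$$\|x-x^*\|_\infty\le\epsilon\Delta,\qquad H(x)-H(x^*)\le\epsilon^2T\Delta^2. \tag{22}$$
*The expected number of rounds is $\mathcal O(\epsilon^{-1}q^{3/2}\log^3(q/\epsilon))$, where $q=\log_2(2T)$ and the implied constant is absolute. Each round takes the aggregator a number of real operations, including floors and exponentials, that is polynomial in $T$ and $1/\epsilon$.*

*Proof.* Proposition 2 gives (22) upon stopping. It remains to show that (20) can be met efficiently, and that each pass through Steps 1–4 succeeds with probability at least one half.

*Solving (20).* Write $D_k(y)=F(y)-A(y)$, where $A(y):=(1+\nu)y+h_k[y]/\omega$ and $F(y)$ is $y+\hat X(y)$ plus a constant vector. The map $F$ is nonexpansive by Lemma 2. The map $A$ acts on each entry as a continuous piecewise linear function with slopes at least $1+\nu$. For $y':=A^{-1}(F(y))$, it follows that
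$$\|D_k(y')\|_\infty=\|F(y')-F(y)\|_\infty\le\|y'-y\|_\infty\le\frac{\|D_k(y)\|_\infty}{1+\nu}. \tag{23}$$
Iterating this map from $y_{k-1}$ therefore yields a point satisfying (20).

*Boundedness and work.* By (5), (20), and (21),
$$e_k=D_k(y_k)+s(z)-\hat s(z), \tag{24}$$
so $\|e_k\|_\infty\le2$. Put $a_k:=\nu y_k-c$. Then
$$\frac{h_k-h_{k-1}}\omega=-a_k+\big[\hat X(y_k)-D_k(y_k)+e_{k-1}\big],$$
and the entries of the bracket have magnitude at most $4$. Each entry of $h_k-h_{k-1}$ has the sign of the same entry of $a_k-a_{k-1}$. Thus $a_k(t)>4$ forces $a_k(t)<a_{k-1}(t)$, and $a_k(t)<-4$ forces $a_k(t)>a_{k-1}(t)$.

A stage starts with $a_0=0$, and averaging preserves bounds. By induction, $\|a_k\|_\infty\le4$ throughout. Hence the iterates of a stage are bounded, and $\|D_k(y_{k-1})\|_\infty\le7$. By (23), $\mathcal O(\mu^{-1}\log K)$ evaluations of $\hat X$ suffice per round. Each takes a number of operations polynomial in $T$.

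*One stage.* Condition on the history up to the start of stage $i$, which fixes $c$ and $\nu$. The point $y_k$ and the predictor are determined before $u$ is drawn. By (13) and (21),
$$\mathbb E[g_k\mid y_k]=X(y_k)+c-\nu y_k.$$
By (24), (20), Lemma 5, and the triangle inequality, $\sum_ke_k(t)^2\le b^2$ in every block and slot. The map $X$ satisfies (D1)–(D4) by Lemma 4, so Proposition 1 applies to every block.

The stage starts with $\nu(y_0-z_i^\circ)=-X(z_i^\circ)$, whose entries lie in $[-1,0]$. Applying (6) $R$ times gives
$$\mathbb E\|\nu(z_i-z_i^\circ)\|_q^q\le2^{-R}T+\frac T3\Big(\frac{12b}K\Big)^q\le T\Big(\frac{12b}K\Big)^q.$$
Since $T^{1/q}\le2$, the errors in Lemma 3 satisfy $\mathbb E\delta_i\le24b/K$.

*One pass.* By (10), (14), and $I\ge5$,
$$\mathbb E\|d+x-\mu z_I\|_\infty\le(2I+3)\frac{24b}K+\frac1K\le\frac{63Ib}K\le\frac\epsilon8.$$
By Markov's inequality, (15) holds with probability at least one half, whatever happened in earlier passes. The expected number of rounds is therefore at most
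$$2\big((I+1)RK+K\big)=\mathcal O\big(\epsilon^{-1}qb\log^3(qb/\epsilon)\big). \tag{25}$$
Finally, $M\le T^3$ gives $b=\mathcal O(\sqrt q)$. □

Connection intervals were used only to obtain (17) with few types. The result therefore extends to other known catalogues of devices.

**Corollary 1.** *Let $\mathcal X_1,\dots,\mathcal X_M\subseteq[0,1]^T$ be known submodular base polytopes, one of which is $\{0\}$. Let $\mathcal X=\sum_m\alpha_m\mathcal X_m$ with unknown $\alpha_m\ge0$. Suppose that, for every $t$, the coefficients of the polytopes that do not vanish in coordinate $t$ sum to at most a known $\Delta$. Then Algorithm 1 attains (22), and its expected number of greedy vertex queries to $\mathcal X$ is bounded by (25).*

*Proof.* Greedy vertices have the form (12) with a submodular set function, and they minimize the corresponding linear functions [9]. Thus (D1)–(D3) hold for $s$ and for every type. The condition on the coefficients gives (17). The bounds (22) and (25) used nothing else. □

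For example, if each $\mathcal T_n$ is a union of at most $J$ intervals, then $\ln M=\mathcal O(J\log T)$ and $\tilde{\mathcal O}(\sqrt J/\epsilon)$ rounds suffice in expectation.

## V. Lower Bounds

In each instance below, the optimal total load $d+x^*$ is constant across slots. Consequently,
$$H(x)-H(x^*)=\|x-x^*\|_2^2\le T\|x-x^*\|_\infty^2\quad\text{for all }x\in\mathcal X,$$
and a lower bound for the cost is also one for the load. The first result adapts the sparsity argument of [4].

**Theorem 2.** *For every $\epsilon\in(0,1)$ and $T\ge1/\epsilon$, there is an instance on which every ranking protocol needs at least $1/(3\epsilon)-1$ rounds to meet either inequality in (22). This holds even if the protocol is randomized and knows the fleet.*

*Proof.* Take $d=0$, $\Delta=1$, and one vehicle that is always connected, with unit rate limit and demand $B:=\lceil\epsilon T\rceil\le2\epsilon T$. Let it start by charging in the first $B$ slots. Every response occupies $B$ slots, so after $k$ rounds $x$ is supported on at most $(k+1)B$ slots. By the Cauchy–Schwarz inequality,
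$$H(x)-H(x^*)\ge\frac B{k+1}-\frac{B^2}T.$$
If the left side is at most $\epsilon^2T$, then $1/(k+1)\le B/T+\epsilon^2T/B\le3\epsilon$. □

The Frank-Wolfe protocol broadcasts the ranking of the current total load $d+x$. The next result shows that its slower rate is not an artifact of the analysis. The line search example is an instance of the classical zigzagging phenomenon; see [6].

**Proposition 3.** *Consider the Frank-Wolfe protocol with step sizes $\gamma_i=2/(i+2)$ or with exact line search. For either rule and every $k\ge1$, there is an instance with $T\le4\sqrt k$ on which the iterates $x^0,\dots,x^k$ all satisfy*
$$H(x^i)-H(x^*)\ge\frac{T\Delta^2}{96k}.$$

*Proof.* *Step sizes $2/(i+2)$.* Let $T$ be the smallest odd integer with $T\ge2\sqrt k$, so that $3\le T\le4\sqrt k$. For $n=1,\dots,T-1$, let $\mathcal T_n=\{n,n+1\}$ and $\bar p_n=B_n=1$. Take $\Delta=2$.

Let $\bar x+a$ be the load when all vehicles use their odd slot, and $\bar x-a$ the load when all use their even slot. Define
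$$\rho(t):=\frac4{T^2}\Big(t-\frac{T+1}2\Big),\qquad d:=2\cdot\mathbf 1-\bar x+\rho.$$
The entries of $\rho$ sum to zero, and its partial sums have magnitude at most $1/2$. Under $\bar x$, each vehicle can shift up to $1/2$ in either direction. Hence $\bar x-\rho$ is feasible. It makes the total load constant, so it equals $x^*$.

Suppose that $x=\bar x+\theta a$ with $|\theta|\ge1/k$. Adjacent entries of $\theta a$ differ by at least $3/(2k)$, while those of $\rho$ differ by $4/T^2\le1/k$. The summed response is therefore $\bar x-\operatorname{sign}(\theta)a$. Start from $\theta_0=1$. By induction, for $i\le k$ we have $x^i=\bar x+\theta_ia$, where $\theta_i=1/(i+1)$ for even $i$ and $\theta_i=-1/i$ for odd $i$.

Under time reversal, $a$ is symmetric and $\rho$ is antisymmetric, so the two are orthogonal. Hence
$$\|x^i-x^*\|_2^2\ge\|\rho\|_2^2=\frac{4(T^2-1)}{3T^3}\ge\frac1T\ge\frac{T\Delta^2}{64k}.$$

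*Line search.* Take $T=3$, $\Delta=1$, and $d=(0,0,\frac12)$. Use one vehicle, always connected, with unit rate limit and unit demand, starting from $(0,0,1)$. Then $x^*=(\frac12,\frac12,0)$.

Let $v_i:=x^i-x^*$, $E_i:=\|v_i\|_2^2$, and $a:=(\frac12,-\frac12,0)$. Since $v_i(3)\ge0$ and $\mathbf 1^\top v_i=0$, the response is $x^*+a_i$ with $a_i=\pm a$ and $v_i^\top a_i\le0$. Line search makes $v_{i+1}$ the foot of the perpendicular from the origin to the segment $[v_i,a_i]$. Thus $E_1=3/8$ and $v_{i+1}^\top a_i=E_{i+1}$. For $i\ge1$ it follows that $v_i^\top a_i=-E_i$, and so
$$E_{i+1}=\frac{E_i/2-E_i^2}{3E_i+1/2},\qquad\frac1{E_{i+1}}=\frac1{E_i}+\frac8{1-2E_i}\le\frac1{E_i}+32.$$
The sequence $E_i$ is decreasing, and $E_k\ge1/(32k)=T\Delta^2/(96k)$. □

## VI. Conclusions

For vehicles with one connection interval and a constant rate limit, and for $T\ge1/\epsilon$, valley filling to accuracy $\epsilon\Delta$ takes $1/\epsilon$ broadcast rankings up to logarithmic factors. This is a quadratic improvement over the worst case of the Frank-Wolfe protocol. It holds in every slot and requires no change in the vehicle controllers.

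The constants in (19) are large and no numerical tests were run, so no practical speed-up is claimed. The analysis does not cover lost or noisy responses, or fleets with arbitrary availability patterns. Whether $\tilde{\mathcal O}(1/\epsilon)$ rankings suffice for every submodular base polytope, without a catalogue of types, is not settled here.

## References

[1] L. Gan, U. Topcu, and S. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Syst.*, vol. 28, no. 2, pp. 940–951, 2013.

[2] L. Zhang, V. Kekatos, and G. B. Giannakis, "A generalized Frank-Wolfe approach to decentralized electric vehicle charging," in *Proc. IEEE Conf. on Decision and Control*, 2016.

[3] L. Zhang, V. Kekatos, and G. B. Giannakis, "Scalable electric vehicle charging protocols," *IEEE Trans. Power Syst.*, 2017. arXiv:1510.00403.

[4] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

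[5] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong, "Tight bounds for approximate Carathéodory and beyond," in *Proc. ICML*, 2017. arXiv:1512.08602.

[6] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants," in *Proc. NeurIPS*, 2015. arXiv:1511.05932.

[7] E. Wirth, T. Kerdreux, and S. Pokutta, "Acceleration of Frank-Wolfe algorithms with open-loop step-sizes," in *Proc. AISTATS*, 2023. arXiv:2205.12838.

[8] E. Wirth, J. Peña, and S. Pokutta, "Fast convergence of Frank-Wolfe algorithms on polytopes," arXiv:2406.18789, 2024.

[9] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970, pp. 69–87.

[10] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, no. 2, pp. 186–196, 1980.

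[11] D. Chakrabarty, P. Jain, and P. Kothari, "Provable submodular minimization using Wolfe's algorithm," in *Proc. NeurIPS*, 2014. arXiv:1411.0095.

[12] C. Chekuri, K. Quanrud, and M. R. Torres, "Densest subgraph: Supermodularity, iterative peeling, and flow," in *Proc. SODA*, 2022.

[13] E. Harb, K. Quanrud, and C. Chekuri, "Convergence to lexicographically optimal base in a (contra)polymatroid and applications to densest subgraph and tree packing," in *Proc. ESA*, 2023. arXiv:2305.02987.

[14] B. Axelrod, Y. P. Liu, and A. Sidford, "Near-optimal approximate discrete and continuous submodular function minimization," in *Proc. SODA*, 2020. arXiv:1909.00171.

[15] Y. T. Lee, A. Sidford, and S. C. Wong, "A faster cutting plane method and its implications for combinatorial and convex optimization," in *Proc. FOCS*, 2015.

[16] P. Stobbe and A. Krause, "Efficient minimization of decomposable submodular functions," in *Proc. NeurIPS*, 2010. arXiv:1010.5511.

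[17] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inform. and Comput.*, vol. 132, no. 1, pp. 1–63, 1997.

[18] A. Rakhlin and K. Sridharan, "Online learning with predictable sequences," in *Proc. COLT*, 2013.

[19] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *Proc. NeurIPS*, 2018.

[20] D. Bertsimas, C. Teo, and R. Vohra, "On dependent randomized rounding algorithms," *Oper. Res. Lett.*, vol. 24, no. 3, pp. 105–114, 1999.

[21] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, no. 3, pp. 385–390, 1980.

[22] P. Bénilan and M. G. Crandall, "Completely accretive operators," in *Semigroup Theory and Evolution Equations*. Marcel Dekker, 1991, pp. 41–75.
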